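\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Avg}{Avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Decentralized Stochastic Bilevel Optimization\\ with a Simplified Convergence Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

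\begin{document}
\maketitle

\begin{abstract}
In decentralized stochastic bilevel optimization (DSBO), agents on a network solve a nested
problem by exchanging information with their neighbors. Chen, Huang, Ma and Balasubramanian
proved that their MA-DSBO algorithm, which uses only stochastic gradients and matrix-vector
products, has stationarity error $\cO(1/\sqrt K)$ and consensus error $\cO(1/K)$ after $K$
iterations. Their proof takes thirteen lemmas and includes a spectral analysis of three coupled
recursions. In this paper we give a short, self-contained proof for the same algorithm. One
elementary inequality shows that a perturbation with zero network average affects a gossip step
only to second order in the stepsize. It reduces each of the two inner loops to a single scalar
recursion, with no consensus analysis for either, and one descent inequality handles the outer
loop. Under one more condition on the stepsize constants, the argument also removes the bounded
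heterogeneity assumption.
\end{abstract}

\section{Introduction}

Hyperparameter tuning and meta learning with data spread over $n$ agents lead to the problem
\begin{equation}\label{eq:problem}
\begin{aligned}
&\min_{x\in\R^p}\quad \Phi(x)=\frac1n\sum_{i=1}^n f_i(x,y^*(x))\\
&\text{s.t.}\quad y^*(x)=\argmin_{y\in\R^q}\ g(x,y),\qquad g=\frac1n\sum_{i=1}^n g_i .
\end{aligned}
\end{equation}
Agent $i$ can sample derivatives of $f_i$ and $g_i$. Each $g_i$ is strongly convex in $y$, while
$\Phi$ need not be convex.

The gradient of $\Phi$ involves the inverse of an averaged Hessian that no agent knows.
\citet{chen2023} introduced the MA-DSBO algorithm, which estimates this gradient without forming
any matrix, and proved in their Theorem 3.3 that it converges at rate $\cO(1/\sqrt K)$. Their
proof splits each local variable into a network average and a consensus error, and then controls
the interactions among all the pieces. We show that this splitting is unnecessary in both inner
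loops, where most of the work lies.

\subsection{Our contributions}
\begin{itemize}
\item We reprove Theorem 3.3 of \citet{chen2023} in a non-asymptotic form
(Theorem~\ref{thm:main} and Corollary~\ref{cor:rate}). The constants do not depend on the length
$T$ of the lower level loop, and the consensus bound holds at every iteration. The proof, in
Appendix~\ref{sec:analysis}, uses the implicit function theorem and elementary inequalities. It
quotes no convergence result. Table~\ref{tab:compare} compares it with the original.
\item We prove the same rates for the unchanged algorithm without bounded gradient heterogeneity
(Proposition~\ref{prop:hetero}). \citet{chen2023} ask in their conclusion for a treatment of DSBO
that avoids this assumption.
\end{itemize}

\begin{table}[t]
\caption{The two proofs, step by step. Lemmas B.4--B.12 are those of \citet{chen2023}. HIGP is
the linear system solver of Section~\ref{sec:higp}.}
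\label{tab:compare}
\medskip\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.46\textwidth}p{0.27\textwidth}}
\toprule
\textbf{Step} & \textbf{Original proof} & \textbf{This paper}\\
\midrule
HIGP oracle & B.4--B.6, B.9: three coupled recursions, location of the eigenvalues of a
$3\times3$ matrix, and a fourth recursion for the bias & Lemma~\ref{lem:higp}: one Lyapunov
recursion, explicit stepsize\\[2pt]
Lower level loop & B.7, B.8, B.10: separate recursions for consensus and average, and sums of
their convolutions & Lemma~\ref{lem:inner}: one error quantity\\[2pt]
Outer loop & B.11, B.12: a descent inequality and a recursion for the moving average error &
Lemma~\ref{lem:descent}: one descent inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Bilevel optimization.} The smoothness facts in Lemma~\ref{lem:smooth} are standard
\citep{ghadimi2018}. Moving averages were used for nested problems by \citet{ghadimi2020} and for
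single-agent bilevel problems by \citet{chenxiao2023}. They are a form of heavy ball momentum, and
our outer Lyapunov function is a variant of known ones for that method. Evaluating the objective
at an extrapolated point is a common device \citep{ghadimi2015,qiu2024}. To first order, our short
extrapolation produces the gradient-momentum cross term used by \citet{gadat2018}.

\medskip\noindent
\textbf{Decentralized optimization.} The usual analysis of gradient tracking couples the errors
of the average, of consensus and of tracking \citep{qu2018,pu2021}. Subtracting the local gradient
from the tracker, as we do, is a known change of variables \citep{bin2019}.
\citet{alghunaim2026} uses it to obtain a scalar Lyapunov recursion under additive noise,
assembled from separate estimates for the average and the disagreement. For decentralized gradient
descent without tracking, \citet{vogels2022}, \citet{larsson2025} and \citet{versini2026} study the
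stacked iterate directly, through its contraction towards a fixed point that depends on the
stepsize. We share this viewpoint. Lemma~\ref{lem:mix} lets us measure the distance to the true
solution instead, and it covers gradient tracking too. The shifted target in
Appendix~\ref{sec:hetero} is the analogue of the first-order disagreement term in the expansion of
\citet{versini2026}.

\medskip\noindent
\textbf{Decentralized stochastic bilevel optimization.} The closest work is \citet{chen2023},
whose proof is the only one of this theorem that we know. We keep three of its ideas: the mean of
the HIGP iterates follows the noiseless iteration; bounded second moments give consensus in $x$;
and the drift of $y^*$ is absorbed by making the ratio of two stepsizes small. Later papers obtain
linear speedup \citep{kong2024,zhu2024}, avoid heterogeneity assumptions
\citep{dong2023,zhang2023,zhu2024}, or treat nonconvex lower levels \citep{ma2026}. They analyze
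other algorithms, so their theorems do not contain the one proved here.

\medskip\noindent
\textbf{Notation.} An uppercase letter $A=(a_1,\dots,a_n)$ collects one vector per agent. We set
\[
\bar a=\frac1n\sum_i a_i,\qquad WA=\Big(\sum_j w_{ij}a_j\Big)_i,\qquad
\ip{A}{B}=\frac1n\sum_i a_i^\top b_i,\qquad \|A\|^2=\ip AA .
\]
A vector $a$ is identified with $(a,\dots,a)$, which has the same norm. Thus $\|X-\bar x\|^2$ is
the consensus error $\frac1n\|X-\bar x\mathbf 1_n^\top\|_F^2$ of \citet{chen2023}. Matrices carry
the operator norm, so assumptions stated in the Frobenius norm imply ours. For random variables
$a_k$ we write $\Avg a_k=\frac1K\sum_{k=0}^{K-1}\E a_k$.

\section{Preliminaries}

We work in the setting of \citet{chen2023}.

\begin{assumption}[Smoothness]\label{as:smooth}
For every $i$, the maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz with constants
$L_{f,0},L_{f,1},L,L_{g,2}$, and $g_i(x,\cdot)$ is $\mu$-strongly convex, where $\mu>0$. Moreover
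$\inf\Phi>-\infty$.
\end{assumption}

The lower bound on $\Phi$ is not listed by \citet{chen2023}, but their proof uses it through
Lemma B.11. It cannot be omitted: if $p=1$ and $f_i(x,y)=x$, then $\nabla\Phi\equiv1$.

\begin{assumption}[Network topology]\label{as:W}
The matrix $W=(w_{ij})$ is symmetric and doubly stochastic. Its eigenvalue $1$ is simple, and all
other eigenvalues have modulus at most $\rho<1$.
\end{assumption}

Hence $A\mapsto WA$ is self-adjoint, nonexpansive and preserves averages, and
$\|WA\|\le\rho\|A\|$ if $\bar a=0$.

\begin{assumption}[Gradient heterogeneity]\label{as:hetero}
$\|\nabla_yg_i(x,y)-\nabla_yg(x,y)\|\le\delta$ for all $i,x,y$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
The oracles $\nabla f_i(x,y;\phi)$, $\nabla g_i(x,y;\xi)$ and $\nabla^2g_i(x,y;\xi)$ have the true
derivatives as their means, and variances at most $\sigma_f^2$, $\sigma_{g,1}^2$ and
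$\sigma_{g,2}^2$. As in the original analysis, distinct samples are drawn independently.
\end{assumption}

Throughout we fix
\begin{equation}\label{eq:constants}
\kappa=\frac7{1-\rho},\qquad \Lambda=L^2+4\sigma_{g,2}^2,\qquad
\eta_0=\min\Big\{1,\frac{\mu}{2\kappa^3\Lambda}\Big\}.
\end{equation}
Since $\mu\le L$, we have $\eta_0\mu\le1/\kappa$. The letter $C$ denotes a constant that may change
from line to line. It depends only on the constants in the assumptions, on $\|y^*(0)\|$ and on
$\Phi(0)-\inf\Phi$. It never depends on the stepsizes or on the iteration numbers $K,T,N$.

\section{The MA-DSBO Algorithm and Its Convergence}

We begin by extending the hypergradient formula to agents that disagree. With the $i$-th term of
each sum evaluated at $(x_i,y_i)$, define
\begin{equation}\label{eq:Psi}
\Psi(X,Y)=\frac1n\sum_i\nabla_xf_i-\Big(\frac1n\sum_i\nabla^2_{xy}g_i\Big)
\Big(\frac1n\sum_i\nabla^2_{y}g_i\Big)^{-1}\Big(\frac1n\sum_i\nabla_yf_i\Big).
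\end{equation}

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{as:smooth}, $\nabla\Phi(x)=\Psi(x,y^*(x))$. The maps $y^*$, $\Psi$ and
$\nabla\Phi$ are $C$-Lipschitz, and the last two are bounded by $C$.
\end{lemma}

\subsection{Main challenge}

The algorithm has one inner loop for $y^*$ and another for the linear system in \eqref{eq:Psi}. In
both, the local gradients at the solution average to zero but do not vanish individually. Bounding
them by their norm would leave an error that does not decrease with the stepsize. This is the usual
reason for treating the network average separately. We need a way to use the zero average while
keeping the iterate in one piece.

\subsection{Hessian-Inverse-Gradient-Product oracle}\label{sec:higp}

The HIGP oracle of \citet[Algorithm 1]{chen2023} receives matrices $H_{i,t}$ and vectors $b_{i,t}$
for $0\le t\le N$. It starts from $Z_0=0$ and $D_0=S_0$, runs the gradient tracking iteration
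\begin{equation}\label{eq:higp}
S_t=(H_{i,t}z_{i,t}-b_{i,t})_i,\qquad Z_{t+1}=WZ_t-\gamma D_t,\qquad D_{t+1}=WD_t+S_{t+1}-S_t,
\end{equation}
and returns $Z_N$.

\subsection{Decentralized Stochastic Bilevel Optimization}

MA-DSBO \citep[Algorithms 2 and 3]{chen2023} starts from $X_0=R_0=0$ and $Y_{-1}=0$. With constant
stepsizes $\alpha,\beta,\gamma$, iteration $k=0,\dots,K-1$ draws fresh samples and takes three
steps.
\begin{enumerate}
\item \emph{Lower level loop.} From $Y_k^{(0)}=Y_{k-1}$, compute $Y_k=Y_k^{(T)}$ by
\[
Y_k^{(t+1)}=WY_k^{(t)}-\beta V_k^{(t)},\qquad
v_{i,k}^{(t)}=\nabla_yg_i(x_{i,k},y_{i,k}^{(t)};\tilde\xi_{i,t}).
\]
\item \emph{Hypergradient estimate.} Run \eqref{eq:higp} with
$H_{i,t}=\nabla_y^2g_i(x_{i,k},y_{i,k};\xi_{i,t})$ and
$b_{i,t}=\nabla_yf_i(x_{i,k},y_{i,k};\phi_{i,t})$, and put
\[
u_{i,k}=\nabla_xf_i(x_{i,k},y_{i,k};\phi_{i,0})
-\nabla^2_{xy}g_i(x_{i,k},y_{i,k};\xi_{i,0})\,z_{i,N}.
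\]
\item \emph{Outer update.} Set $X_{k+1}=WX_k-\alpha R_k$ and $R_{k+1}=(1-\alpha)R_k+\alpha U_k$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:var} there is $c\in(0,1]$, depending on the same
quantities as $C$, with the following property. If $0<\beta,\gamma\le\eta_0$ and
$0<\alpha\le c\beta$, then for all $K,T,N\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(\bar x_k)\|^2
\le C\Big(\frac1{\alpha K}+\beta+(1-\gamma\mu)^N\Big),\qquad
\max_{0\le k\le K}\E\|X_k-\bar x_k\|^2\le C\alpha^2 .
\]
\end{theorem}

Since $(1-\gamma\mu)^N\le e^{-\gamma\mu N}$, substitution gives the original theorem.

\begin{corollary}[Theorem 3.3 of \citealp{chen2023}]\label{cor:rate}
Let Assumptions~\ref{as:smooth}--\ref{as:var} hold. Fix $0<c_1<c_2=\eta_0$ and constants
$0<\hat\alpha\le c\hat\beta$. Take any $\gamma\in(c_1,c_2)$, any $T\ge1$, and
\[
\alpha=\frac{\hat\alpha}{\sqrt K},\qquad \beta=\frac{\hat\beta}{\sqrt K},\qquad
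N\ge\frac{\log K}{2c_1\mu}.
\]
Then, as $K\to\infty$,
\[
\min_{0\le k\le K}\E\|\nabla\Phi(\bar x_k)\|^2=\cO\Big(\frac1{\sqrt K}\Big),\qquad
\max_{0\le k\le K}\E\|X_k-\bar x_k\|^2=\cO\Big(\frac1K\Big).
\]
\end{corollary}

The original statement writes $\alpha,\beta=\Theta(1/\sqrt K)$ and $N=\Theta(\log K)$ and defers the
constants to its Lemma B.13. That lemma fixes one problem-dependent ratio $\alpha/\beta$ and takes
$N/\log K$ large enough, so $\Theta$ has the same meaning there as here, although the numerical
constants differ. With $T=1$ and the smallest allowed $N$, each agent uses
$\cO(\epsilon^{-2}\log\frac1\epsilon)$ samples to reach
$\min_k\E\|\nabla\Phi(\bar x_k)\|^2\le\epsilon$. This is Corollary 3.4 of \citet{chen2023}.

\subsection{Consequences for unbounded heterogeneity}

Assumption~\ref{as:hetero} fails even for $g_1=y^2$ and $g_2=2y^2$. Our proof uses it once, and
that use can be avoided.

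\begin{proposition}\label{prop:hetero}
Theorem~\ref{thm:main} holds without Assumption~\ref{as:hetero} if in addition
$\alpha\beta K\le c$. The constants $c$ and $C$ then depend on $\|(\nabla_yg_i(0,y^*(0)))_i\|$ in
place of $\delta$. In particular, the rates of Corollary~\ref{cor:rate} hold whenever
$\hat\alpha\le c\min\{\hat\beta,1/\hat\beta\}$.
\end{proposition}

\subsection{Proof sketch}

\subsubsection{The two inner loops}
In both loops the error evolves as $\Delta^+=W\Delta-\eta(P+Q)$, where $P$ points along $\Delta$ by
strong convexity and $Q$ has zero average. So $Q$ interacts only with the disagreement in $\Delta$,
and $W$ removes a fixed fraction of that disagreement. Completing a square shows that $Q$ costs only
$\cO(\eta^2\|Q\|^2)$ (Lemma~\ref{lem:mix}). Both loops can then be analyzed like single-agent
stochastic gradient descent. In the lower level loop $Q$ is bounded. In the HIGP oracle it follows a
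contracting recursion driven by $P$.

\subsubsection{Moving average method}
Let $\F_k$ be generated by all samples drawn before step 2 of iteration $k$, so that $X_k,R_k,Y_k$
are $\F_k$-measurable. Define
\begin{equation}\label{eq:defs}
y_k^*=y^*(\bar x_k),\qquad h_k=\E[\bar u_k\mid\F_k],\qquad \cR=\Avg\|\bar r_k\|^2,\qquad
\cB=\Avg\|h_k-\nabla\Phi(\bar x_k)\|^2 .
\end{equation}
Up to terms of the desired order, the inner loops give $\cB\le C(\alpha/\beta)^2\cR$. A descent
inequality at the point $\bar x_k-\lambda\bar r_k$, for a small constant $\lambda$, bounds both
$\cR$ and $\Avg\|h_k\|^2$ by $C\cB$. For small $\alpha/\beta$ these estimates together make all
three quantities small.

\section{Conclusion}

The convergence theorem for MA-DSBO follows from one inequality for a gossip step, used twice, and
one descent inequality. The same approach shows that the algorithm does not need bounded
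heterogeneity. Like the original theorem, ours gives no linear speedup in $n$, and we have not
optimized the dependence on $1-\rho$. Lemma~\ref{lem:mix} charges for the full local noise, so a
speedup would require a refinement of it.

\appendix

\section{Analysis}\label{sec:analysis}

In this section Assumptions~\ref{as:smooth}--\ref{as:var} hold, $0<\alpha\le\beta\le\eta_0$, and
$0<\gamma\le\eta_0$. We first verify the smoothness facts.

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The four averages in \eqref{eq:Psi} are bounded and Lipschitz in $(X,Y)$. So is the inverse of the
averaged Hessian, because it has norm at most $1/\mu$ and $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. Sums and
products preserve these two properties, so $\Psi$ has them. The implicit function theorem applied to
$\nabla_yg(x,y^*(x))=0$ shows that $y^*$ has Jacobian $-(\nabla_y^2g)^{-1}(\nabla^2_{xy}g)^\top$,
whose norm is at most $L/\mu$. The chain rule gives $\nabla\Phi(x)=\Psi(x,y^*(x))$, which is
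therefore bounded and Lipschitz.
\end{proof}

The next inequality replaces the consensus analysis of both inner loops.

\begin{lemma}\label{lem:mix}
If $Q$ has zero average, then for all $\Delta$, $P$ and $\eta>0$,
\[
\|W\Delta-\eta(P+Q)\|^2\le\|\Delta\|^2-2\eta\ip\Delta P+\kappa\eta^2\big(\|P\|^2+\|Q\|^2\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $\Delta^\perp$ be $\Delta$ minus its average, and let $M=WQ+(W-I)P$. Since $M$ has zero average,
\[
\ip{W\Delta}{P+Q}=\ip\Delta{P+M}=\ip\Delta P+\ip{\Delta^\perp}M .
\]
Also $\|W\Delta\|^2\le\|\Delta\|^2-(1-\rho)\|\Delta^\perp\|^2$. So the left side of the claim is at
most
\[
\|\Delta\|^2-2\eta\ip\Delta P+\eta^2\|P+Q\|^2
+\big[-(1-\rho)\|\Delta^\perp\|^2-2\eta\ip{\Delta^\perp}M\big].
\]
Completing the square bounds the bracket by $\eta^2\|M\|^2/(1-\rho)$. Finally,
$\|M\|^2\le(\|Q\|+2\|P\|)^2\le5(\|P\|^2+\|Q\|^2)$ and $\|P+Q\|^2\le2(\|P\|^2+\|Q\|^2)$.
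\end{proof}

We apply it first to the HIGP oracle.

\begin{lemma}\label{lem:higp}
Let the inputs of \eqref{eq:higp} be independent over $t$. Suppose $H_{i,t}$ and $b_{i,t}$ have means
$H_i$ and $b_i$ and variances at most $\sigma_{g,2}^2$ and $\sigma_f^2$, where
$\mu I\preceq H_i\preceq LI$ and $\|b_i\|\le L_{f,0}$. Let $z^\circ=(\sum_iH_i)^{-1}\sum_ib_i$. Then
\[
\E\|Z_N\|^2\le C,\qquad \|\E Z_N-z^\circ\|^2\le C(1-\gamma\mu)^N .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:higp}]
The tuple $S^\circ=(H_iz^\circ-b_i)_i$ has zero average, and $\|z^\circ\|,\|S^\circ\|\le C$. In the
variables $\Delta_t=Z_t-z^\circ$, $P_t=S_t-S^\circ$ and $Q_t=D_t-P_t$, iteration \eqref{eq:higp} reads
\[
\Delta_{t+1}=W\Delta_t-\gamma(P_t+Q_t),\qquad Q_{t+1}=WQ_t+(W-I)P_t,\qquad Q_0=S^\circ .
\]
Thus every $Q_t$ has zero average. By convexity of the square and $4/(1-\rho)\le\kappa$,
\begin{equation}\label{eq:Q}
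\|Q_{t+1}\|^2\le(\rho\|Q_t\|+2\|P_t\|)^2\le\rho\|Q_t\|^2+\kappa\|P_t\|^2 .
\end{equation}
The $i$-th entry of $P_t$ is $H_i(z_{i,t}-z^\circ)$ plus the noise
$(H_{i,t}-H_i)z_{i,t}-(b_{i,t}-b_i)$. The noise has mean zero given $Z_t$, because $Z_t$ depends only
on earlier inputs. Using $\|Z_t\|^2\le2\|\Delta_t\|^2+2\|z^\circ\|^2$, we get
\begin{equation}\label{eq:P}
\E\ip{\Delta_t}{P_t}\ge\mu\E\|\Delta_t\|^2,\qquad \E\|P_t\|^2\le\Lambda\E\|\Delta_t\|^2+\nu,
\end{equation}
where $\nu=4\sigma_{g,2}^2\|z^\circ\|^2+2\sigma_f^2$. Put
$\ell_t=\E\|\Delta_t\|^2+\kappa^2\gamma^2\E\|Q_t\|^2$. Lemma~\ref{lem:mix}, \eqref{eq:Q} and
\eqref{eq:P} give
\begin{align*}
\ell_{t+1}&\le(1-2\gamma\mu)\E\|\Delta_t\|^2+2\kappa^3\gamma^2\big(\Lambda\E\|\Delta_t\|^2+\nu\big)
+\Big(\rho+\frac1\kappa\Big)\kappa^2\gamma^2\E\|Q_t\|^2\\
&\le(1-\gamma\mu)\ell_t+\gamma\mu\,\nu/\Lambda,
\end{align*}
where the second inequality uses $2\kappa^3\gamma\Lambda\le\mu$ and
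$\rho+1/\kappa=1-6/\kappa\le1-\gamma\mu$. Since $\ell_0\le C$,
\[
\E\|Z_N-z^\circ\|^2\le\ell_N\le C(1-\gamma\mu)^N+\nu/\Lambda .
\]
This proves the first claim. For the second, $\E[H_{i,t}z_{i,t}]=H_i\E z_{i,t}$ by independence. So
the means $(\E S_t,\E Z_t,\E D_t)$ form a run of \eqref{eq:higp} with the exact inputs $H_i,b_i$. For
that run \eqref{eq:P}, and hence the last display, holds with $\nu=0$.
\end{proof}

The moment, consensus and bias bounds follow directly. Recall the notation \eqref{eq:defs}.

\begin{lemma}\label{lem:bias}
At every iteration $\E\|U_k\|^2\le C$, $\E\|R_k\|^2\le C$ and $\E\|X_k-\bar x_k\|^2\le C\alpha^2$,
and the last two bounds also hold at $k=K$. Moreover,
\[
\cB\le C\big((1-\gamma\mu)^N+\alpha^2+\Avg\|Y_k-y_k^*\|^2\big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Condition on $\F_k$. Lemma~\ref{lem:higp} then applies to step 2, and $z^\circ$ is the product of
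the last two factors of \eqref{eq:Psi} at $(X_k,Y_k)$. Since $Z_0=0$, the samples $\xi_{i,0}$ have no
effect on \eqref{eq:higp}, so the sampled Jacobians in $U_k$ are independent of $Z_N$. Therefore
\begin{gather*}
\E[\|U_k\|^2\mid\F_k]\le2(L_{f,0}^2+\sigma_f^2)+2(L^2+\sigma_{g,2}^2)\,\E[\|Z_N\|^2\mid\F_k]\le C,\\
\|h_k-\Psi(X_k,Y_k)\|^2\le L^2\|\E[Z_N\mid\F_k]-z^\circ\|^2\le C(1-\gamma\mu)^N .
\end{gather*}
As $R_k$ is a convex combination of $0,U_0,\dots,U_{k-1}$, we have $\E\|R_k\|^2\le C$. Next,
$\|X_{k+1}-\bar x_{k+1}\|\le\rho\|X_k-\bar x_k\|+\alpha\|R_k\|$ and $X_0=0$, so Minkowski's inequality
gives $(\E\|X_k-\bar x_k\|^2)^{1/2}\le C\alpha/(1-\rho)$. The bound on $\cB$ now follows from
Lemma~\ref{lem:smooth}, which gives
\[
\|\Psi(X_k,Y_k)-\nabla\Phi(\bar x_k)\|^2\le C\big(\|X_k-\bar x_k\|^2+\|Y_k-y_k^*\|^2\big).\qedhere
\]
\end{proof}

The second application of Lemma~\ref{lem:mix} is to the lower level loop. Write
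\[
G(X,Y)=(\nabla_yg_i(x_i,y_i))_i,\qquad Q^*(x)=G(x,y^*(x)).
\]
The map $G$ is $L$-Lipschitz and satisfies $\ip{Y-Y'}{G(X,Y)-G(X,Y')}\ge\mu\|Y-Y'\|^2$. The tuple
$Q^*(x)$ has zero average, by optimality of $y^*(x)$.

\begin{lemma}\label{lem:inner}
For every $T\ge1$,
\[
\Avg\|Y_k-y_k^*\|^2\le C\Big(\frac1{\beta K}+\beta+\frac{\alpha^2}{\beta^2}\,\cR\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Fix $k,t$ and set $\Delta=Y_k^{(t)}-y_k^*$, $Q=Q^*(\bar x_k)$ and $P=V_k^{(t)}-Q$. The next error is
$\Delta^+=W\Delta-\beta(P+Q)$. Given the past, $P$ has variance at most $\sigma_{g,1}^2$ and mean
\[
G(X_k,Y_k^{(t)})-G(X_k,y_k^*)+\Omega,\qquad\text{where }\Omega=G(X_k,y_k^*)-Q^*(\bar x_k).
\]
By Young's inequality,
\[
\E\ip\Delta P\ge\tfrac{3\mu}4\E\|\Delta\|^2-\tfrac1\mu\E\|\Omega\|^2,\qquad
\E\|P\|^2\le2L^2\E\|\Delta\|^2+2\E\|\Omega\|^2+\sigma_{g,1}^2 .
\]
Since $2\kappa\beta L^2\le\mu/2$, Lemma~\ref{lem:mix} yields
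\begin{equation}\label{eq:ystep}
\E\|\Delta^+\|^2\le(1-\beta\mu)\E\|\Delta\|^2+C\beta\big(\beta+\E\|\Omega\|^2+\beta\E\|Q\|^2\big).
\end{equation}
We have $\E\|\Omega\|^2\le C\alpha^2\le C\beta$ by Lemma~\ref{lem:bias}, and $\|Q\|\le\delta$ by
Assumption~\ref{as:hetero}. So the last term is at most $C\beta^2$.

Let $e_k=\E\|Y_k-y_k^*\|^2$ and $\theta=1-(1-\beta\mu)^T\in[\beta\mu,1)$. Iterating \eqref{eq:ystep}
$T$ times gives
\[
e_k\le(1-\theta)\E\|Y_{k-1}-y_k^*\|^2+C\theta\beta .
\]
In particular $e_0\le C+C\theta\beta$. For $k\ge1$ we use
$(1-\theta)\|A+B\|^2\le(1-\frac\theta2)\|A\|^2+\frac2\theta\|B\|^2$ and
$\|y_k^*-y_{k-1}^*\|\le C\|\bar x_k-\bar x_{k-1}\|=C\alpha\|\bar r_{k-1}\|$ to obtain
\[
e_k\le\Big(1-\frac\theta2\Big)e_{k-1}+C\theta\beta+\frac{C\alpha^2}\theta\E\|\bar r_{k-1}\|^2 .
\]
Averaging over $0\le k<K$ gives $\frac\theta2\Avg e_k\le C/K+C\theta\beta+C\alpha^2\cR/\theta$. Divide
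by $\theta/2$ and use $\theta\ge\beta\mu$.
\end{proof}

It remains to treat the outer loop. Let $L_\Phi$ be the Lipschitz bound for $\nabla\Phi$ from
Lemma~\ref{lem:smooth}, and put $\lambda=1/(4+4L_\Phi)$.

\begin{lemma}\label{lem:descent}
We have
\[
\frac14\cR+\frac\lambda2\Avg\|h_k\|^2\le\cB+\frac{\Phi(0)-\inf\Phi}{\alpha K}+C\alpha .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Define
\[
\tilde x_k=\bar x_k-\lambda\bar r_k,\qquad m_k=(1-\lambda)\bar r_k+\lambda h_k,\qquad
\cV_k=\E\Big[\Phi(\tilde x_k)+\frac{1-\lambda}2\|\bar r_k\|^2\Big].
\]
The increments $\bar r_{k+1}-\bar r_k=\alpha(\bar u_k-\bar r_k)$ and
$\tilde x_{k+1}-\tilde x_k=-\alpha((1-\lambda)\bar r_k+\lambda\bar u_k)$ have second moments at most
$C\alpha^2$, by Lemma~\ref{lem:bias}. Smoothness of $\Phi$ and conditioning on $\F_k$ give
\begin{align*}
\cV_{k+1}-\cV_k
&\le\alpha\E\big[-\ip{\nabla\Phi(\tilde x_k)}{m_k}+(1-\lambda)\ip{\bar r_k}{h_k-\bar r_k}\big]
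+C\alpha^2\\
&=\alpha\E\big[\ip{h_k-\nabla\Phi(\tilde x_k)}{m_k}-(1-\lambda)\|\bar r_k\|^2-\lambda\|h_k\|^2\big]
+C\alpha^2\\
&\le\frac\alpha2\E\big[\|h_k-\nabla\Phi(\tilde x_k)\|^2-(1-\lambda)\|\bar r_k\|^2
-\lambda\|h_k\|^2\big]+C\alpha^2 .
\end{align*}
The last step uses Young's inequality and $\|m_k\|^2\le(1-\lambda)\|\bar r_k\|^2+\lambda\|h_k\|^2$. Now
\[
\tfrac12\|h_k-\nabla\Phi(\tilde x_k)\|^2\le\|h_k-\nabla\Phi(\bar x_k)\|^2
+\lambda^2L_\Phi^2\|\bar r_k\|^2,\qquad
\tfrac{1-\lambda}2-\lambda^2L_\Phi^2\ge\tfrac38-\tfrac1{16}\ge\tfrac14 .
\]
Sum over $0\le k<K$, divide by $\alpha K$, and use $\cV_0=\Phi(0)$ and $\cV_K\ge\inf\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The consensus bound is part of Lemma~\ref{lem:bias}. Let
$\Gamma=\frac1{\alpha K}+\beta+(1-\gamma\mu)^N$. As $\alpha\le\beta\le1$,
Lemmas~\ref{lem:bias}--\ref{lem:descent} give a constant $C_1$ such that
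\begin{equation}\label{eq:close}
\cB\le C\Gamma+C_1\frac{\alpha^2}{\beta^2}\cR,\qquad \cR+2\lambda\Avg\|h_k\|^2\le4\cB+C\Gamma .
\end{equation}
Here $\cR$ is finite by Lemma~\ref{lem:bias}, and hence so is $\cB$. Take
$c=\min\{1,(8C_1)^{-1/2}\}$. Substituting the second inequality into the first gives
$\cB\le C\Gamma+\cB/2$. So $\cB\le C\Gamma$, and then $\Avg\|h_k\|^2\le C\Gamma$. We conclude that
\[
\Avg\|\nabla\Phi(\bar x_k)\|^2\le2\cB+2\Avg\|h_k\|^2\le C\Gamma.\qedhere
\]
\end{proof}

\section{Discussion of Assumption~\ref{as:hetero}}\label{sec:hetero}

This section is not needed for Theorem~\ref{thm:main}. Assumption~\ref{as:hetero} was used only to
bound $Q$ in \eqref{eq:ystep}. We can remove $Q$ from that inequality by shifting the target of the
lower level loop.

\begin{proof}[Proof of Proposition~\ref{prop:hetero}]
On tuples with zero average, $I-W$ has an inverse of norm at most $1/(1-\rho)$. Define
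\[
\hat Y(x)=y^*(x)-\beta(I-W)^{-1}Q^*(x),\qquad
\tau=\max_{0\le k<K}\E\|\hat Y(\bar x_k)-y_k^*\|^2 .
\]
The maps $Q^*$ and $\hat Y$ are $C$-Lipschitz and have norm at most $C$ at $x=0$. Since
$\bar x_k=-\alpha\sum_{j<k}\bar r_j$, the Cauchy--Schwarz inequality gives
$\E\|\bar x_k\|^2\le\alpha^2K^2\cR$. Hence
\begin{equation}\label{eq:tau}
\tau\le C\beta^2+C(\alpha\beta K)^2\cR .
\end{equation}

Now follow the proof of Lemma~\ref{lem:inner} with $\Delta=Y_k^{(t)}-\hat Y(\bar x_k)$ and the same
$P=V_k^{(t)}-Q^*(\bar x_k)$. Because $(W-I)\hat Y(x)=\beta Q^*(x)$, the next error is
$\Delta^+=W\Delta-\beta P$. The conditional mean of $P$ is
\[
G(X_k,Y_k^{(t)})-G(X_k,\hat Y(\bar x_k))+\Omega,\qquad\text{where }
\Omega=G(X_k,\hat Y(\bar x_k))-Q^*(\bar x_k),
\]
and $\E\|\Omega\|^2\le C(\alpha^2+\tau)$. So \eqref{eq:ystep} holds with $Q=0$, and its last term is at
most $C\beta(\beta+\tau)$. The rest of that proof uses only that the target is $C$-Lipschitz in $x$
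and bounded by $C$ at $x=0$. It therefore applies to $\hat Y$, with $C\theta(\beta+\tau)$ in place of
$C\theta\beta$, and gives
\[
\Avg\|Y_k-y_k^*\|^2\le2\Avg\|Y_k-\hat Y(\bar x_k)\|^2+2\tau
\le C\Big(\frac1{\beta K}+\beta+\tau+\frac{\alpha^2}{\beta^2}\cR\Big).
\]
By \eqref{eq:tau}, the inequalities \eqref{eq:close} hold with a new $C_1$ and with
$\alpha^2/\beta^2+(\alpha\beta K)^2\le2c^2$ in place of $\alpha^2/\beta^2$. Take
$c=\min\{1,(16C_1)^{-1/2}\}$ and conclude as before.
\end{proof}

\end{document}
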